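# Masking Non-Gaussian States over a MIMO Gaussian Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding with state masking is studied for the multiple-input multiple-output (MIMO) Gaussian broadcast channel (BC) whose additive i.i.d. states, known noncausally to the encoder, have an arbitrary distribution with finite second moments. We ask when the outer bound used for Gaussian states remains tight. For one receiver, consider the largest achievable value of $R-\lambda E$, where $R$ is the message rate and $E$ the leakage rate. Call the slope $\lambda$ admissible if it is at most the smallest signal-to-noise ratio, or if the input covariance constraint strictly dominates the state covariance. We show that the bound is tight at every admissible *integer* slope, for every state distribution. The optimal encoder steers the state to the average of itself and $\lambda$ correlated decoys. For every non-Gaussian state, the bound is loose at all admissible slopes outside a discrete set of rationals. For phase-shift keying (PSK), this set consists exactly of the admissible integers. Hence the bound can describe the whole broadcast region only if both states are Gaussian. For sufficiently large input covariance, we also determine supporting hyperplanes that involve both message rates and one leakage rate.

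## I. Introduction

We study reliable communication over a two-user MIMO Gaussian BC with additive interference, which the encoder knows in advance and wishes to hide from the receivers. Dikshtein, Somekh-Baruch and Shamai [1] treated this model with Gaussian interference. Their motivating example is a base station that hides from one sector the signal it sends to another. Such a signal is usually drawn from a finite constellation. It is therefore natural to ask how much of the solution survives when the interference is not Gaussian.

Without masking, the distribution of the interference does not matter. Gel'fand and Pinsker [2] found the capacity with noncausal state information at the encoder, and Costa [3] showed that Gaussian interference costs nothing. Cohen and Lapidoth [4] extended this to non-Gaussian interference. Costa's scheme also achieves the private-message capacity region of the MIMO Gaussian BC, as shown by Weingarten et al. [5]. Liu and Viswanath [6] gave another converse for that region, through an extremal inequality.

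State masking was introduced by Merhav and Shamai [7]. They gave a single-letter formula with an auxiliary random variable and evaluated it for a scalar Gaussian state. Dikshtein and Shamai [8] derived inner and outer bounds for the BC, which were evaluated for Gaussian states in [8] and [1]. The outer bound treats the rates as if the receivers knew the state. Its tightness is thus the masking counterpart of Costa's theorem, and [4] suggests that it might be tight for any state. To our knowledge, the trade-off has not been evaluated for non-Gaussian interference, apart from its endpoints.

We show that the answer depends on the arithmetic of the slope $\lambda$ at which leakage is traded for rate. Within the admissible range, the bound is tight at every integer slope, and the optimal value is given by a concave program over couplings of $\lambda+1$ copies of the state. The case $\lambda=0$ is the result of [4] for i.i.d. states. Tightness at a single irrational admissible slope forces the state to be Gaussian. For example, suppose the transmitter has more power than a binary interferer. Then the supporting lines of the achievable region and of the outer bound coincide at slopes $0,1,2,\dots$ and differ at every slope in between.

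Several ingredients come from earlier work. The Markov condition under which an uninformed decoder loses no rate appears in [9]. Our relaxed optimization problem is of the type that defines the Augustin mean [10] and the doubly regularized entropic barycenter [11]. Averages of optimally coupled variables occur in the theory of Wasserstein barycenters [12] and its entropic version [13]. Analytic continuation of optimality conditions goes back to Smith [14], and the identification of a Gaussian law through a zero-free entire function goes back to Cramér [15]. The main new steps are a lossless auxiliary variable built from decoys (Section V-B) and a rigidity lemma that handles all auxiliary variables at once (Section VII).

## II. Notations and Problem Formulation

Logarithms are natural. We write $\mathbf I$ for the identity matrix, $\|y\|_\Gamma^2=y^T\Gamma y$, and $h_b$ for the binary entropy function. Degenerate Gaussian laws count as Gaussian.

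The channel is
$$Y_k=X+S_k+Z_k,\qquad k=1,2,\tag{1}$$
with all vectors in $\mathbb R^t$. The state $S=(S_1,S_2)$ is i.i.d. in time. It has zero mean and finite covariances $K_{S_k}$, and is otherwise arbitrary. The noises $Z_k\sim\mathcal N(0,K_{Z_k})$, with $K_{Z_k}\succ0$, are i.i.d. in time and independent of each other and of the state.

The messages $M_1,M_2$ are uniform, have rates $R_1,R_2$, and are independent of each other and of the state. The encoder maps $(M_1,M_2,S^n)$ to $X^n$, possibly at random. Receiver $k$ estimates $M_k$ from $Y_k^n$.

**Definition 1.** Fix $K\succ0$. The region $\mathcal R$ is the closure of the set of $(R_1,R_2,E_1,E_2)$ such that, for every $\epsilon>0$ and all large $n$, some code has error probability at most $\epsilon$ and satisfies
$$\frac1n\sum_{i=1}^n\mathbb E[X_iX_i^T]\preceq K,\qquad \frac1nI(S^n;Y_k^n)\le E_k+\epsilon,\quad k=1,2.$$

The projection of $\mathcal R$ on $(R_k,E_k)$ is the region of the single-receiver channel
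$$Y=X+S+Z\tag{2}$$
with state $S_k$ and noise $Z_k$. In one direction, the encoder ignores the other state. In the other, the other state and message act as encoder randomization. When discussing (2) we drop the index $k$ and put $W=X+S$.

**Definition 2.** For $\lambda\ge0$, let $C(\lambda)$ be the supremum of $R-\lambda E$ over the achievable pairs of (2). The slope $\lambda$ is *admissible* if
$$K\succeq\lambda K_Z\qquad\text{or}\qquad K\succ K_S .$$

Throughout, $\kappa=1+\lambda$. The admissible slopes form a closed interval of positive length, however strong the state is.

## III. Preliminaries

An *input law* is a kernel $P_{X|S}$ with $\mathbb E\|X\|^2<\infty$. It is *feasible* if $\mathbb E[XX^T]\preceq K$. The input, the state and any auxiliary variables are always jointly independent of the noise.

The outer bound $\overline{\mathcal R}$ of [8], [1, Lemma 2] is the closure of the set of quadruples that satisfy
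$$
\begin{gathered}
R_1\le I(U;Y_1|S),\qquad R_2\le I(V;Y_2|S),\qquad E_k\ge I(S;Y_k),\\
R_1+R_2\le\min\{I(U;Y_1|S)+I(X;Y_2|U,S),\ I(V;Y_2|S)+I(X;Y_1|V,S)\}
\end{gathered}
$$
for some feasible input law and some $U,V$. Its projection on one receiver is described by $R\le I(X;Y|S)$ and $E\ge I(S;Y)$ for the channel (2). Accordingly, let $\overline C(\lambda)$ be the supremum over feasible input laws of
$$\Phi_\lambda=I(X;Y|S)-\lambda I(S;Y)=\kappa h(Y|S)-\lambda h(Y)-h(Z).\tag{3}$$
This functional is concave in the input law.

We use two standard facts about weak convergence. Relative entropy, and hence mutual information, is lower semicontinuous. Also, for fixed $P_S$ and bounded second moments, $h(Y|S)$ and $h(Y)$ are upper semicontinuous. The second fact follows from the first, because $h(Y|S)=\mathbb E\|Y\|-D(P_{SY}\|P_S\otimes Q)+\text{const}$, where $Q$ has density proportional to $e^{-\|y\|}$.

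The first lemma is a form of successive Gel'fand–Pinsker coding. It is proved in Appendix A.

**Lemma 1.** *Fix a feasible input law for (1) and auxiliaries $U,V$ such that*
$$R_1=I(U;Y_1)-I(U;V,S)\ge0,\qquad R_2=I(V;Y_2)-I(V;S)\ge0 .$$
*For every $\epsilon>0$ and all large $n$, there is a code that meets the input constraint, has rates at least $R_k-\epsilon$ and error probability at most $\epsilon$, and satisfies $h(Y_2^n)\le n(h(Y_2)+\epsilon)$.*

**Lemma 2.** *Fix a feasible input law for (2). If $X$ is a function of $(V,S)$ and $I(V;S|Y)=0$, then the pair $(I(X;Y|S),I(S;Y))$ is achievable.*

*Proof.* We have $I(V;Y)-I(V;S)=I(V;Y|S)=I(X;Y|S)$. Take the code of Lemma 1 with constant $U$. Every code satisfies
$$I(S^n;Y^n)=h(Y^n)-nh(Z)-I(X^n;Y^n|S^n).\tag{4}$$
By Fano's inequality, the leakage rate of our code is asymptotically at most $h(Y)-h(Z)-I(X;Y|S)=I(S;Y)$. ∎

The next lemma is the converse of [7], with the addition that the optimum is attained. It is proved in Appendix B, and it implies $C\le\overline C$.

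**Lemma 3.** *For every $\lambda\ge0$ there are a feasible input law and an auxiliary $U$, with values in a Polish space, such that*
$$C(\lambda)\le\Phi_\lambda-I(X;Y|U,S)-\kappa I(U;S|Y).$$

Finally, we record an identity. For an input law $P$, let $p_s$ be the density of $Y$ given $S=s$, and let $p$ be the density of $Y$. Both are smooth and positive. For $\Gamma\succeq0$ put
$$\psi(s,y)=\lambda\log p(y)-\kappa\log p_s(y)-\tfrac12\|y-s\|_\Gamma^2,\qquad \mathcal L=\Phi_\lambda-\tfrac12\mathbb E\|Y-S\|_\Gamma^2 .$$
Jensen's inequality gives $|\log p_s(y)|\le c\,(1+\|y\|^2+\mathbb E[\|W\|^2|S=s])$, and similarly for $p$. Hence, for any other input law $P'$ with expectation $\mathbb E'$,
$$\mathcal L(P')=\mathbb E'[\psi(S,Y)]-h(Z)-\kappa D(P'_{SY}\|P_{SY})+\lambda D(P'_Y\|P_Y),\tag{5}$$
and all terms are finite.

Call $P$ a *Gibbs law at slope $\lambda$* if $\mathbb E[XX^T]=K$ and, for some $\Gamma\succ0$ and some positive function $c$,
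$$p_s(y)=c(s)\,p(y)^{\lambda/\kappa}\exp\Big(-\frac{\|y-s\|_\Gamma^2}{2\kappa}\Big)\tag{6}$$
for almost every $s$ and all $y$. In that case $\psi$ depends only on $s$. By (5) and data processing, every feasible $P'$ then satisfies
$$\Phi_\lambda(P)-\Phi_\lambda(P')\ge D(P'_{SY}\|P_{SY}).\tag{7}$$

## IV. MIMO Gaussian Broadcast Channel with Arbitrary States

Let $\lambda\ge0$ be an integer. For a coupling $\pi$ of variables $S^{(0)},\dots,S^{(\lambda)}$, each with law $P_S$, put
$$\bar S=\frac1\kappa\sum_{j=0}^\lambda S^{(j)},\qquad \Delta_\pi=\frac1\kappa\sum_{j=0}^\lambda\mathbb E\big[(S^{(j)}-\bar S)(S^{(j)}-\bar S)^T\big].$$

**Theorem 1.** *For the channel (2), let $\Lambda$ be the set of admissible slopes at which $C(\lambda)=\overline C(\lambda)$.*

*(a) Every admissible integer $\lambda$ belongs to $\Lambda$, and*
$$C(\lambda)=\max_{\pi:\ \Delta_\pi\prec K+K_Z}\left\{\frac12\log\frac{|K+K_Z-\Delta_\pi|}{|K_Z|}-D\big(\pi\,\|\,P_S^{\otimes\kappa}\big)\right\}.\tag{8}$$

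*(b) If $S$ is not Gaussian, then $\Lambda$ consists of rational numbers and has no finite accumulation point.*

*(c) Suppose that $S$ has finite support, and that some linear functional, possibly zero, attains its maximum over the support at exactly two points. Then $\Lambda$ is exactly the set of admissible integers.*

The hypothesis of (c) holds for every finite constellation of at least two points on a sphere, since an edge of its convex hull contains only two of its points. This includes PSK on each antenna. For Gaussian states, by contrast, the bound is tight at every slope [7], [1].

An irrational admissible slope always exists, so (b) has the following consequence.

**Corollary 1.** *If $\mathcal R=\overline{\mathcal R}$ for some $K\succ0$, then $S_1$ and $S_2$ are each Gaussian.*

As an example of (a), let $t=1$, $K_Z=1$ and $K\ge1$, and let $S=\pm a$ with equal probabilities. Then
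$$C(1)=\max_q\Big\{\tfrac12\log(1+K-qa^2)+h_b(q)-\log2\Big\},$$
where $q$ is the probability that $S^{(1)}=-S^{(0)}$. The optimal input cancels the state completely with probability $q$, leaves it untouched otherwise, and adds an independent Gaussian signal.

The second theorem involves both messages. For $\mu>1$, let $K_\mu$ maximize
$$g(K_1)=\frac12\log\frac{|K_1+K_{Z_1}|}{|K_{Z_1}|}-\frac\mu2\log\frac{|K_1+K_{Z_2}|}{|K_{Z_2}|}$$
over $K_1\succeq0$. A maximizer exists because $g$ tends to $-\infty$ at infinity.

**Theorem 2.** *Let $\mu>1$, and let $\lambda\ge0$ be an integer. Suppose that $K\succeq\kappa K_\mu+\lambda K_{Z_2}$ or $K\succ K_\mu+K_{S_2}$. Then*
$$\sup_{\mathcal R}\ \{R_1+\mu(R_2-\lambda E_2)\}=g(K_\mu)+\mu C_2(\lambda),$$
*where $C_2(\lambda)$ is (8) evaluated for $S_2$ and $Z_2$.*

## V. Proof of Theorem 1

### A. Proof of the converse parts (b) and (c)

The main tool is the following lemma, proved in Section VII.

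**Lemma 4 (rigidity).** *If $\lambda\in\Lambda$, then there is a Gibbs law at slope $\lambda$.*

After a linear change of coordinates, $K_Z=\mathbf I$. Let $\lambda\in\Lambda$ and take a Gibbs law $P$. The densities $p$ and $p_s$ are mixtures of translates of the standard Gaussian density. They therefore extend to entire functions on $\mathbb C^t$, bounded in modulus by $e^{\|\operatorname{Im}y\|^2/2}$.

Restrict them to a complex line $z\mapsto y_0+zv$ with $y_0,v\in\mathbb R^t$. Every point of $\mathbb C^t$ lies on such a line, and the restrictions $f$ and $f_s$ are positive for real $z$. By (6), the function $\kappa f_s'/f_s-\lambda f'/f$ is affine for real $z$, and hence for all $z$. Comparing residues gives, at every point,
$$\kappa\operatorname{ord}f_s=\lambda\operatorname{ord}f,\tag{9}$$
where $\operatorname{ord}$ is the order of vanishing.

*If $p$ has no complex zero, then $S$ is Gaussian.* In this case $p=e^\varphi$, with $\varphi$ entire and $\operatorname{Re}\varphi(y)\le\|y\|^2/2$. By the Borel–Carathéodory inequality, $\varphi$ is a polynomial of degree at most two. So $Y$ is Gaussian, with some covariance $K_Y\succ0$. By (6), the law of $Y$ given $S=s$ is then Gaussian, with covariance $\Sigma=\kappa(\lambda K_Y^{-1}+\Gamma)^{-1}$ and mean $\Sigma\Gamma s/\kappa$ plus a constant. Thus $Y$ is the sum of an invertible linear image of $S$ and an independent Gaussian vector. Dividing characteristic functions shows that $S$ is Gaussian.

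*Rationality.* Let $S$ be non-Gaussian. Then $p$ has a zero of some order $r\ge1$ on one of these lines. By (9), $r\lambda/(1+\lambda)$ is an integer, so $\lambda$ is rational.

*No accumulation.* Suppose that distinct $\lambda_j\in\Lambda$ converge to $\lambda$. The leakage of every code and of every feasible input law is bounded by a constant that depends only on $K,K_S,K_Z$. Hence $C$ and $\overline C$ are Lipschitz, and $\lambda\in\Lambda$. Let $P^{(j)}$ and $P$ be Gibbs laws at $\lambda_j$ and $\lambda$. By (7),
$$D(P^{(j)}_{SY}\|P_{SY})\le\overline C(\lambda)-\overline C(\lambda_j)+O(|\lambda-\lambda_j|)\to0 .$$
So the output densities $p^{(j)}$ converge to $p$ in $L^1$. By Montel's theorem they also converge locally uniformly on $\mathbb C^t$.

Take a line on which $p$ has a zero of order $r$. By Hurwitz's theorem, for large $j$ the function $p^{(j)}$ has a zero on that line of some order $r_j\in\{1,\dots,r\}$. By (9), $r_j\lambda_j/(1+\lambda_j)$ is an integer. This leaves only finitely many values for $\lambda_j$, a contradiction. Part (b) follows.

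*Part (c).* Let $\lambda\in\Lambda$. Averaging (6) over $s$ gives, for real $y$,
$$p(y)=L(\Gamma y/\kappa)^\kappa\,e^{-\|y\|_\Gamma^2/2},\qquad L(\theta)=\sum_s b_se^{s^T\theta},$$
where the sum is over the support and $b_s>0$. As in (9), on corresponding lines the order of $p$ is $\kappa$ times the order of $L$. It therefore suffices to find a simple zero of $L$ on a line.

Let $s\mapsto\omega^Ts$ be maximized exactly at $s'$ and $s''$, and put $v=s'-s''$. As $\rho\to\infty$,
$$e^{-\rho\,\omega^Ts'}L(\rho\omega+zv)\to b_{s'}e^{zv^Ts'}+b_{s''}e^{zv^Ts''}$$
locally uniformly in $z$. The limit has a simple zero. By Hurwitz's theorem, so does the left side for large $\rho$. Hence $\kappa$ is an integer. Together with (a), this proves (c). ∎

### B. Proof of the direct part (a)

*Step 1: a relaxed problem.* We drop the requirement that $Y$ contain an independent Gaussian noise. Let $\widetilde C\ge\overline C(\lambda)$ be the supremum of $h(Y|S)-\lambda I(S;Y)-h(Z)$ over all conditional densities $p_s$ with
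$$\mathbb E[(Y-S)(Y-S)^T]\preceq K+K_Z.\tag{10}$$
A maximizer exists, by tightness and semicontinuity.

The objective is concave, and $Y=S+Z$ satisfies (10) strictly. So there is a Lagrange multiplier $\Gamma\succeq0$ for which the maximizer also maximizes $\mathcal L$ without the constraint. We have $\Gamma\succ0$, since otherwise an independent Gaussian $Y$ with large variance along $\ker\Gamma$ would make $\mathcal L$ arbitrarily large. By complementary slackness, (10) holds with equality.

The maximizer has $p_s(y)>0$ almost everywhere. Suppose not. Then, for some $r$ and for all $s$ in a set of probability $\alpha>0$, the set $\{y:\|y\|\le r,\ p_s(y)=0\}$ has volume at least $1/r$. For these $s$, mix $p_s$ with the uniform law on that set, with weight $\epsilon$. This raises $h(Y|S)$ by $\alpha h_b(\epsilon)+O(\epsilon)$. The quadratic cost and, by convexity, $I(S;Y)$ rise by at most $O(\epsilon)$. For small $\epsilon$ this contradicts optimality.

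Now perturb $p_s(y)$ to $p_s(y)(1+\epsilon f(s,y))$, where $f$ is bounded and $\mathbb E[f(S,Y)|S]=0$. Stationarity gives $\mathbb E[f(S,Y)\psi(S,Y)]=0$. So $\psi$ depends only on $s$, and (6) holds almost everywhere.

*Step 2: decoys.* Put $S^{(0)}=S$. Given $Y$, draw $S^{(1)},\dots,S^{(\lambda)}$ from $P_{S|Y}$, independently of each other and of $S$. Call the resulting coupling $\pi^\star$. With respect to $P_S^{\otimes\kappa}$ times Lebesgue measure, these variables and $Y$ have joint density
$$p(y)\prod_{j=0}^\lambda\frac{p_{s_j}(y)}{p(y)}=\Big(\prod_{j=0}^\lambda c(s_j)\,e^{-\|s_j-\bar s\|_\Gamma^2/(2\kappa)}\Big)\,e^{-\|y-\bar s\|_\Gamma^2/2}.$$
The powers of $p$ cancel because there are exactly $\lambda$ decoys. Therefore
$$Y=\bar S+G,\qquad G\sim\mathcal N(0,T),\qquad T=\Gamma^{-1},$$
with $G$ independent of $(S^{(0)},\dots,S^{(\lambda)})$.

*Step 3: $G$ is large enough to contain the noise.* Write $\Delta=\Delta_{\pi^\star}$. Exchangeability and equality in (10) give $T+\Delta=K+K_Z$. We have
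$$\Delta=K_S-\mathbb E[\bar S\bar S^T]\preceq K_S .$$
Since the $S^{(j)}$ are i.i.d. given $Y$, we also have
$$\Delta=\lambda\,\mathbb E[\operatorname{Cov}(\bar S|Y)]=\lambda\,\mathbb E[\operatorname{Cov}(G|Y)]\preceq\lambda T .$$
Consequently,
$$T\succeq K+K_Z-K_S,\qquad \kappa T\succeq K+K_Z.\tag{11}$$
Admissibility now gives $T\succeq K_Z$.

*Step 4: the input and the auxiliary variable.* Write $G=G'+Z$, with $G'\sim\mathcal N(0,T-K_Z)$ independent of $Z$. Define
$$X=\bar S-S+G',\qquad V=X+\Big(\mathbf I-\frac1\kappa K_ZT^{-1}\Big)S.\tag{12}$$
Then $Y=X+S+Z$ and $\mathbb E[XX^T]=K$. For $\lambda=0$ this is Costa's choice.

Gaussian regression gives $Z=K_ZT^{-1}G+Z'$, with $Z'$ independent of $(G,S^{(0)},\dots,S^{(\lambda)})$. Substituting $G=Y-\bar S$, we find that the true state cancels:
$$V=(\mathbf I-K_ZT^{-1})Y+\frac1\kappa K_ZT^{-1}\sum_{j=1}^\lambda S^{(j)}-Z'.$$
The decoys are independent of $S$ given $Y$, so $I(V;S|Y)=0$. Lemma 2 gives $C(\lambda)\ge\widetilde C$. Hence $C(\lambda)=\overline C(\lambda)=\widetilde C$.

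*Step 5: the formula.* Take any $\pi$ in (8). Averaging over permutations preserves $\Delta_\pi$ and does not increase the divergence, so we may assume that $\pi$ is exchangeable. Put $Y=\bar S+G$, with an independent $G\sim\mathcal N(0,K+K_Z-\Delta_\pi)$. Then (10) holds, and
$$D(\pi\|P_S^{\otimes\kappa})+h(Y)-h(G)=\mathbb E\,D\big(P_{S^{(0)}\cdots S^{(\lambda)}|Y}\,\|\,P_S^{\otimes\kappa}\big)\ge\kappa I(S;Y).$$
Therefore
$$\widetilde C\ge h(Y)-h(Z)-\kappa I(S;Y)\ge h(G)-h(Z)-D(\pi\|P_S^{\otimes\kappa}).$$
For $\pi^\star$ both inequalities are equalities, the second by conditional independence. This proves (8). ∎

**Remark 1.** Let $S$ be non-Gaussian and let $\lambda\ge1$ be an admissible integer. Then the inputs used in [7] and [1], a linear function of $S$ plus an independent Gaussian vector, are strictly suboptimal. Indeed, by (7) every maximizer has the law $P_{SY}$ constructed above. If $p_s$ were Gaussian, then $p$ would be Gaussian by (6), and so would $S$ by Section V-A.

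**Remark 2.** In (b), "rational" cannot be replaced by "integer". Let $t=1$ and $K_Z=1$. Give signs $\sigma_1,\sigma_2,\sigma_3$ with sum $\sigma$ a probability proportional to $e^{\sigma^2/4}$. Put
$$S=\tfrac32(\sigma_1+\sigma_2),\qquad X=\sigma-S+G',\qquad K=\mathbb E[X^2]\ge1,$$
with an independent $G'\sim\mathcal N(0,1)$. The signs and $Y$ have joint density proportional to $e^{\sigma y/2-y^2/4}$. So the signs are independent given $Y$, and (6) holds with $\lambda=\Gamma=1/2$. As in Step 4, the variable $V=X+2S/3=(Y+\sigma_3)/2-Z'$ satisfies $I(V;S|Y)=0$. By (7) and Lemma 2, $1/2\in\Lambda$.

## VI. Proof of Theorem 2

### A. Proof of the converse part

Liu and Viswanath [6, Theorem 1] showed the following. For $\mu\ge1$ and Gaussian noises with positive definite covariances, a Gaussian $X$ maximizes $h(X+Z_1)-\mu h(X+Z_2)$ among inputs independent of the noises, under any upper bound on $\operatorname{Cov}(X)$. Thus every such $X$ with finite covariance satisfies
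$$I(X;X+Z_1)-\mu I(X;X+Z_2)\le g(K_\mu).\tag{13}$$

For a given code, put $Q_i=(M_2,S^n,Y_1^{i-1},Y_{2,i+1}^n)$. A telescoping sum gives
$$h(Y_1^n|M_2,S^n)-h(Y_2^n|M_2,S^n)=\sum_i\big[h(Y_{1i}|Q_i)-h(Y_{2i}|Q_i)\big].$$
Also, $h(Y_2^n|M_2,S^n)\ge\sum_ih(Y_{2i}|Q_i)$. Applying (13) conditionally on each $Q_i$ yields
$$I(X^n;Y_1^n|M_2,S^n)-\mu I(X^n;Y_2^n|M_2,S^n)\le ng(K_\mu).$$

By Fano's inequality,
$$
\begin{aligned}
nR_1&\le I(X^n;Y_1^n|M_2,S^n)+o(n),\\
nR_2&\le I(X^n;Y_2^n|S^n)-I(X^n;Y_2^n|M_2,S^n)+o(n).
\end{aligned}
$$
Hence every sequence of codes with vanishing error probability satisfies
$$n(R_1+\mu R_2)\le ng(K_\mu)+\mu I(X^n;Y_2^n|S^n)+o(n).\tag{14}$$
Finally, memorylessness and the concavity of (3) give
$$I(X^n;Y_2^n|S^n)-\lambda I(S^n;Y_2^n)\le\sum_i\big[I(X_i;Y_{2i}|S_{2i})-\lambda I(S_{2i};Y_{2i})\big]\le n\overline C_2(\lambda).$$
The slope $\lambda$ is admissible for receiver 2, so $\overline C_2(\lambda)=C_2(\lambda)$. This proves the upper bound.

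### B. Proof of the direct part

Carry out Steps 1–3 of Section V-B for receiver 2, generating the decoys from $S_2$ alone. By (11) and the hypothesis, $T\succeq K_\mu+K_{Z_2}$. We can therefore split the input of (12) as $X=X_1+X_2$, where $X_1\sim\mathcal N(0,K_\mu)$ is a component of $G'$ independent of $(X_2,S)$.

Apply Step 4 with input $X_2$ and noise $X_1+Z_2$. It gives an auxiliary $V$ with
$$R_2=I(V;Y_2)-I(V;S)=h(Y_2|S_2)-h(X_1+Z_2).$$
For receiver 1, use Costa's auxiliary $U=X_1+A_\mu(X_2+S_1)$, where $A_\mu=K_\mu(K_\mu+K_{Z_1})^{-1}$. Since $U-A_\mu Y_1$ is independent of $(Y_1,V,S)$,
$$R_1=I(U;Y_1)-I(U;V,S)=I(X_1;X_1+Z_1).$$
Thus $R_1+\mu R_2=g(K_\mu)+\mu I(X;Y_2|S_2)$.

Take the codes of Lemma 1, with $\epsilon\to0$. Inequality (14) forces
$$I(X^n;Y_2^n|S^n)\ge nI(X;Y_2|S_2)-o(n).$$
By (4) and the entropy bound of Lemma 1, $I(S^n;Y_2^n)\le nI(S_2;Y_2)+o(n)$. Since $I(X;Y_2|S_2)-\lambda I(S_2;Y_2)=C_2(\lambda)$, these codes attain the upper bound. ∎

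## VII. A Rigidity Lemma

We now prove Lemma 4. The difficulty is that an optimal input may be discrete, in which case the usual optimality conditions give equalities only on a discrete set. We combine the first- and second-order conditions to show that $\nabla_y\psi$ vanishes everywhere.

Assume $K_Z=\mathbf I$, and let $\phi$ be the standard Gaussian density. For $\lambda=0$, an independent $X\sim\mathcal N(0,K)$ is a Gibbs law. So let $\lambda\in\Lambda$ be positive. By Lemma 3, there are a maximizer $P$ of (3) and an auxiliary $U$ with
$$I(X;Y|U,S)=0,\qquad I(U;S|Y)=0.\tag{15}$$
The input $X=0$ is strictly feasible. Hence there is $\Gamma\succeq0$ such that $P$ maximizes $\mathcal L$ over all input laws and $\operatorname{tr}\Gamma(K-\mathbb E[XX^T])=0$.

### A. Step I: optimality conditions

Apply (5) to $(1-\epsilon)P+\epsilon P'$. The two divergences are $o(\epsilon)$. To see this, let $\chi(r)=r\log r-r+1$. Then $\chi(1+\epsilon(r-1))/\epsilon$ tends to zero and is dominated by $\chi(r)$. It follows that $\mathbb E'\psi\le\mathbb E\psi$ for every input law $P'$.

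Put $F(s,w)=\mathbb E[\psi(s,w+Z)]$, which is smooth in $w$. For a rational vector $w$, let $P'$ replace $W$ by $w$ whenever $F(S,w)>F(S,W)$. The inequality just proved shows that this event has probability zero. So, almost surely,
$$W\ \text{maximizes}\ F(S,\cdot).\tag{16}$$

The function $\log p_s(y)+\|y\|^2/2$ is convex and has quadratic growth, so its gradient has linear growth. The same holds for $p$. We may therefore differentiate $F$ under the expectation. With $\xi=\nabla_y\psi(S,Y)$, the gradient of $F(S,\cdot)$ at $W$ is $\mathbb E[\xi|S,W]$, and its Hessian is $\mathbb E[\xi Z^T|S,W]$. Hence (16) gives
$$\mathbb E[\xi|S,W]=0,\qquad H:=-\mathbb E[\xi Z^T]\succeq0.\tag{17}$$

Define
$$A=\mathbb E[Z|S,Y]=-\nabla\log p_S(Y),\qquad A_0=\mathbb E[Z|Y]=-\nabla\log p(Y).$$
The Fisher information matrices $J=\mathbb E[AA^T]$ and $J_0=\mathbb E[A_0A_0^T]$ satisfy $J\succeq J_0\succ0$. Put
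$$\eta=\kappa A-\lambda A_0,\qquad B=\mathbb E[\eta Z^T]=\kappa J-\lambda J_0\succ0 .$$
Then $\xi=\eta-\Gamma(X+Z)$, which is square integrable. By (17),
$$\mathbb E[\eta|S,W]=\Gamma X,\qquad \Gamma=B+H.\tag{18}$$
In particular $\Gamma\succ0$, and so $\mathbb E[XX^T]=K$.

### B. Step II: $B\prec\mathbf I$

Let $v$ be a unit eigenvector of $B$, with eigenvalue $\beta>0$.

Suppose first that $K\succ K_S$. Since $\mathbb E[AY^T]=\mathbb E[A_0Y^T]=\mathbf I$, we have $\mathbb E[\eta Y^T]=\mathbf I$. By (18), $\Gamma\,\mathbb E[XW^T]=\mathbf I-B$. Therefore
$$(1-\beta)\,v^T\Gamma^{-1}v=v^TKv+\mathbb E[(v^TX)(v^TS)]>0,$$
by the Cauchy–Schwarz inequality. So $\beta<1$.

Suppose next that $K\succeq\lambda\mathbf I$. The vector $\eta-\Gamma X-BZ$ is orthogonal to both $X$ and $Z$. Using $\mathbb E[AA_0^T]=J_0$, we get
$$\Gamma K\Gamma+B^2\preceq\mathbb E[\eta\eta^T]=\kappa B-\lambda J_0\prec\kappa B .$$
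Since $\|\Gamma v\|\ge v^T\Gamma v\ge\beta$, this gives $\kappa\beta^2<\kappa\beta$. Again $\beta<1$.

### C. Step III: a monotonicity property

We claim that
$$\mathbb E[\xi^T(A-A_0)]\le0.\tag{19}$$

By (15), $W$ is independent of $W+Z$ given $(U,S)$. Its conditional covariance thus vanishes, and $W=w(U,S)$ for some function $w$.

Let $q_u$ be the density of $Y$ given $U=u$. By the second part of (15), the triple $(S,U,Y)$ has density $p_s(y)q_u(y)/p(y)$ with respect to $P_S\otimes P_U$ times Lebesgue measure. This density is positive, so $P_{SU}$ is equivalent to $P_S\otimes P_U$, with some density $r$. For almost every $(s,u)$ and all $y$,
$$\frac{p_s(y)q_u(y)}{p(y)}=r(s,u)\,\phi\big(y-w(u,s)\big).\tag{20}$$

By Fubini's theorem, we can fix $u$ so that, for almost every $s$, (20) holds and $w_s=w(u,s)$ maximizes $F(s,\cdot)$. Put $d_s=\Gamma s-\kappa w_s$. For two such points $s,s'$, logarithmic differentiation of (20) gives
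$$\nabla\log p_s-\nabla\log p_{s'}\equiv w_s-w_{s'},\qquad \nabla_y\psi(s,\cdot)-\nabla_y\psi(s',\cdot)\equiv d_s-d_{s'}.$$
So $F(s,\cdot)-F(s',\cdot)$ is affine, with gradient $d_s-d_{s'}$. Adding the inequalities $F(s,w_s)\ge F(s,w_{s'})$ and $F(s',w_{s'})\ge F(s',w_s)$ yields
$$(d_s-d_{s'})^T(w_s-w_{s'})\ge0 .$$

Let $S'$ be a conditionally independent copy of $S$ given $Y$. Let $\xi',A'$ be $\xi,A$ evaluated at $(S',Y)$. Since $A_0=\mathbb E[A|Y]$,
$$\mathbb E[\xi^T(A-A_0)]=\tfrac12\mathbb E[(\xi-\xi')^T(A-A')]=-\tfrac12\mathbb E[(d_S-d_{S'})^T(w_S-w_{S'})]\le0 .$$
This proves (19).

### D. Step IV: $\xi=0$

Write $\xi=A+\lambda(A-A_0)-\Gamma X-\Gamma Z$, and take the inner product with $\xi$. Since $\xi$ is a function of $(S,Y)$,
$$\mathbb E[\xi^TA]=\mathbb E[\xi^TZ]=-\operatorname{tr}H .$$
By (17), $\mathbb E[\xi^T\Gamma X]=0$ and $\mathbb E[\xi^T\Gamma Z]=-\operatorname{tr}(\Gamma H)$. Together with (19), these give
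$$\mathbb E\|\xi\|^2\le\operatorname{tr}\big((\Gamma-\mathbf I)H\big).\tag{21}$$
Using $\Gamma=B+H$, we obtain
$$0\le\mathbb E\|\xi+HZ\|^2=\mathbb E\|\xi\|^2-\operatorname{tr}H^2\le-\operatorname{tr}\big((\mathbf I-B)H\big).$$
Since $\mathbf I-B\succ0$ and $H\succeq0$, it follows that $H=0$. Then $\xi=0$ almost surely, by (21). As $p_s$ is positive and $\psi(s,\cdot)$ is smooth, $\psi(s,\cdot)$ is constant for almost every $s$. This is (6). ∎

## VIII. Conclusions

Under a masking constraint, the tightness of the outer bound depends on the law of the interference. Among admissible slopes, the bound is attained at every integer for every state with finite second moments. For a non-Gaussian state, it is attained only on a discrete set of rationals.

We have not evaluated $C(\lambda)$ where the bound is loose, and we make no claim about slopes that are not admissible. The broadcast region with non-Gaussian states and both leakage constraints active also remains open.

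## Appendix A: Proof of Lemma 1

We use the likelihood encoder and the soft-covering lemma [16]. The lemma states the following. Draw $e^{nR'}$ codewords i.i.d. from $P_V$, where $R'>I(V;S)$, and send a uniformly chosen one through the memoryless channel $P_{S|V}$. Then the expected total variation distance between the output law and $P_S^{\otimes n}$ tends to zero.

Fix a small $\delta>0$. Draw i.i.d. codewords $V^n(m_2,l)$, where $m_2$ has rate $R_2-\delta$ and $l$ has rate $I(V;S)+\delta/2$. A receiver with $R_k=0$ is given a single message and need not decode.

In an ideal system, $(m_2,l)$ is uniform and $S^n$ is generated from the chosen codeword through $P_{S|V}$. There $(V^n,S^n)$ is i.i.d. and independent of the other codewords. The actual encoder draws $l$ from its ideal conditional law given the codebook, $m_2$ and $S^n$. By soft covering, the two systems are within $o(1)$ in total variation.

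Repeat this with an independent codebook for $U$, treating $(V^n,S^n)$ as the state. Then generate $X^n$ through $P_{X|UVS}$. The sequence $(S^n,U^n,V^n,X^n)$ is within $o(1)$ of being i.i.d. The total rates of the two codebooks are below $I(V;Y_2)$ and $I(U;Y_1)$, respectively. By the random coding theorem, both error probabilities vanish.

Append $\lceil\delta n\rceil$ zero inputs, and call the new length $N$. By the law of large numbers, $\frac1N\sum_iX_iX_i^T\preceq K$ with probability tending to one. When this fails, send zeros instead.

The time-averaged law of $Y_{2i}$ is now within $\delta+o(1)$ of $P_{Y_2}$ in total variation, and its second moment is bounded. Let $\mathcal C$ denote the codebooks. By concavity and upper semicontinuity of entropy, for small $\delta$ and large $n$,
$$h(Y_2^N|\mathcal C)\le\sum_ih(Y_{2i})\le N\big(h(Y_2)+\epsilon/2\big).$$
Every realization of $\mathcal C$ has output entropy at least $Nh(Z_2)$. By Markov's inequality, the realizations with output entropy at most $N(h(Y_2)+\epsilon)$ have probability bounded away from zero. For large $n$, one of them has error probability at most $\epsilon$. ∎

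## Appendix B: Proof of Lemma 3

As in [2] and [7], put $U_i=(M,Y^{i-1},S_{i+1}^n)$. The quantities $a_i=I(M,S_{i+1}^n;Y^i)$ are finite, and
$$a_i-a_{i-1}=I(M,S_{i+1}^n;Y_i|Y^{i-1})-I(S_i;Y^{i-1}|M,S_{i+1}^n)\le I(U_i;Y_i)-I(U_i;S_i).$$
Summing and applying Fano's inequality gives $nR\le\sum_i[I(U_i;Y_i)-I(U_i;S_i)]+o(n)$. Fano's inequality also gives
$$I(S^n;Y^n)\ge I(S^n;M,Y^n)-o(n)\ge\sum_iI(S_i;U_i,Y_i)-o(n).$$
Absorbing a uniform time index into $U$, we obtain
$$C(\lambda)\le\sup\{I(U;Y)-I(U;S)-\lambda I(S;U,Y)\},\tag{22}$$
where the supremum is over feasible input laws and auxiliaries.

To see that the supremum is attained, replace $U$ by the random measure $\nu=P_{XS|U}$. This changes none of the three terms. Probability measures with second moment at most a given constant form a weakly compact set. By Markov's inequality, the laws of $(\nu,X,S)$ along a maximizing sequence are therefore tight. Pass to a weak limit.

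The limiting input law is feasible. Moreover, $\nu$ is still the conditional law of $(X,S)$, because the identity
$$\mathbb E[f_1(\nu)f_2(X,S)]=\mathbb E\Big[f_1(\nu)\int f_2\,d\nu\Big]$$
for bounded continuous $f_1,f_2$ passes to the limit.

The terms $I(\nu;S)$ and $I(S;\nu,Y)$ are lower semicontinuous. Let $\iota(\nu)$ be the value of $I(X+S;Y)$ when $(X,S)\sim\nu$. It is nonnegative and lower semicontinuous in $\nu$. Hence
$$I(\nu;Y)=h(Y)-h(Z)-\mathbb E[\iota(\nu)]$$
is upper semicontinuous, and the limit attains the supremum in (22).

At this maximizer all terms are finite, and the chain rule gives
$$
\begin{aligned}
I(U;Y)-I(U;S)&=I(X;Y|S)-I(X;Y|U,S)-I(U;S|Y),\\
I(S;U,Y)&=I(S;Y)+I(U;S|Y).
\end{aligned}
$$
Substituting these in (22) proves the lemma. ∎
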